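\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf Nested randomly stopped extremes, and the maximal number of
parameters of a stable model extension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Valero and Ginebra (2026) show that a statistically stable (idempotent) model
extension based on one randomly stopped extreme, with a regular
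finite-dimensional stopping model, adds only one parameter. We determine how
many can be added by nesting randomly stopped maxima and minima. For extensions
whose distortion functions depend smoothly on finitely many parameters, the
optimal bounds are one, two and three. The bound is one if each layer ranges
freely over its own connected smooth stopping model. If the layers may share
parameters, the bound is two when all the sample sizes have a finite moment of
some fixed order $p>0$, however small, and three without a moment condition.
These bounds hold for any number of layers. A randomly stopped minimum of
randomly stopped maxima attains both two and three, and it attains two with
exponentially tailed stopping variables.

\section{Introduction}

Replacing a random variable by the maximum or minimum of a random number of its
copies is a standard way of enlarging a statistical model (Shaked, 1975).
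Marshall and Olkin (1997) observed that with geometric stopping this extension
is stable, in that a second application produces nothing new. Valero and
Ginebra (2025) found further stable extensions, some of which compose one
stopped extreme with the inverse of another.

Each of these stable extensions adds a single parameter. Valero and Ginebra
(2026) explain why: a finite-dimensional, connected, differentiable, positive
stopping model that has non-empty interior and is closed under pgf composition
is commutative and one-dimensional. Composition semigroups of pgfs had been
studied earlier by Bunge (1996). A natural way to seek more parameters is to
nest several extremes, as in the lifetime of a series--parallel system. Such
systems have been used to build models (B\u{a}ncescu, 2018), but we know of no
stable extension of this kind with a finite number of parameters larger than
one.

This paper determines how far nesting can go. We consider extensions that
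replace a cdf $F$ by $h_\delta\circ F$, where $h_\delta$ comes from finitely
many nested randomly stopped extremes and depends smoothly on a
finite-dimensional parameter $\delta$. If such an extension is stable, then:
\begin{enumerate}
\item It has at most three effective parameters (Theorem~\ref{thm:upper}).
Three are attained with two layers (Theorem~\ref{thm:examples}).
\item It has at most two if, for some fixed $p>0$, the total sample size $N$
behind each $h_\delta$ has $\E N^p<\infty$ (Theorem~\ref{thm:upper}). Two are
attained with two layers and exponential tails (Theorem~\ref{thm:examples}).
\item It has at most one if each layer ranges freely over its own connected
smooth stopping model, even when inverse layers are allowed
(Theorem~\ref{thm:free}).
\end{enumerate}
So the one-parameter conclusion of Valero and Ginebra (2026) persists under
composition of their transformations, but fails when two layers are allowed to
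share parameters. The moment condition in item 2 is sharp: in our
three-parameter example every sample size has a finite moment of some positive
order, which depends on the parameter.

The number three is the bound of Lie (1880) for transformation groups of the
line, which Valero and Ginebra (2026) also invoke. The groups involved are the
affine group and the universal cover of $SL_2(\R)$ (see Ghys, 2001). What is new
here is that randomly stopped extremes realize both groups exactly, together
with the two smaller bounds. The realization rests on
Theorem~\ref{thm:rep}, which factors a wide class of functions into a minimum
of maxima using Pick functions and conformal welding. Item 2 is related to a
known consequence of the stability theorem of Thurston (1974), that the
universal cover of $SL_2(\R)$ has no non-trivial $C^1$ action on $[0,1]$. A
moment of order $p<1$ gives no differentiability at the endpoints, so a
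different argument is needed.

All stopping variables below are positive. Except in item 3, smoothness is
required of $h_\delta$, which determines the extension, and not of the
individual layers. The stopping probabilities are analytic in the parameters in
our two-parameter example, but they are not continuous in the three-parameter
one.

Section 2 fixes notation, and Section 3 describes smooth families closed under
composition. Section 4 proves the upper bounds, Section 5 the factorization
theorem, and Section 6 gives the two examples. The propositions of Sections 3
to 5 are proved in three appendices.

\section{Basic definitions and notation}

\subsection{Distortions and pgfs}

A \emph{distortion} is an increasing homeomorphism $h$ of $[0,1]$ that is
analytic, with $h'>0$, on $(0,1)$. Distortions form a group under composition.
The \emph{dual} of $h$ is $\bar h(t)=1-h(1-t)$, and
$\overline{h_1\circ h_2}=\bar h_1\circ\bar h_2$. The \emph{elasticity} of $h$
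is $\cE_h(t)=th'(t)/h(t)$, and
$\cE_{h_1\circ h_2}=(\cE_{h_1}\circ h_2)\,\cE_{h_2}$.

By a pgf we always mean the pgf $f$ of a positive integer-valued variable $N$.
It is a convex distortion, and $\bar f$ is concave. The \emph{order} $m$ of $f$
is the smallest point in the support of $N$. We have
\begin{equation}\label{eq:basic}
f(t)\le t^m\le t\le\bar f(t),\qquad \lim_{t\to0}\cE_f(t)=m,\qquad
\cE_{\bar f}\le1 .
\end{equation}
Since $\bar f(t)=\E[1-(1-t)^N]\le\E\min(1,Nt)$, dominated convergence gives,
for $0<p<1$,
\begin{equation}\label{eq:moment}
\E N^p<\infty\quad\Longrightarrow\quad \bar f(t)=o(t^p)\ \text{ as }t\to0 .
\end{equation}
In the other direction,
\begin{equation}\label{eq:tail}
(1-e^{-1})\Pr(N\ge n)\le\bar f(1/n).
\end{equation}

\subsection{Nested randomly stopped extremes}

If $X$ has cdf $F$, its $N$-stopped maximum has cdf $f\circ F$ and its
$N$-stopped minimum has cdf $\bar f\circ F$.

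\begin{definition}
A \emph{nested scheme} consists of stopping variables $N_1,\dots,N_k$ with pgfs
$f_1,\dots,f_k$, each labelled as a maximum or a minimum. Starting from
$X_0=X$, the variable $X_i$ is the corresponding $N_i$-stopped extreme of
independent copies of $X_{i-1}$. The scheme \emph{generates} the distortion
$$h=\ell_k\circ\dots\circ\ell_1,$$
where the \emph{layer} $\ell_i$ is $f_i$ for a maximum and $\bar f_i$ for a
minimum. Its \emph{sample size} $N$ is the number of copies of $X$ used, and
has pgf $f_k\circ\dots\circ f_1$.
\end{definition}

Thus $X_k$ has cdf $h\circ F$. Exchanging maxima and minima replaces $h$ by
$\bar h$ and leaves the sample size unchanged.

\subsection{Smooth families and statistical stability}

A set $\cH$ of distortions transforms a model $\mathcal X$, viewed as a set of
cdfs, into
$\mathcal T_{\cH}(\mathcal X)=\{h\circ F\mid h\in\cH,\ F\in\mathcal X\}$.
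Following Valero and Ginebra (2026), $\mathcal T_{\cH}$ is a
\emph{statistically stable extension} if
$\mathcal X\subset\mathcal T_{\cH}(\mathcal X)
=\mathcal T_{\cH}(\mathcal T_{\cH}(\mathcal X))$ for all $\mathcal X$.
This holds if and only if $\cH$ contains the identity and is closed under
composition. For necessity, let $\mathcal X$ consist of the uniform
distribution.

\begin{definition}
A family of distortions $\cH=\{h_\delta\mid\delta\in\cD\}$ is \emph{smooth} if
$\cD$ is a second countable, finite-dimensional manifold, possibly with
boundary or corners, and $(\delta,t)\mapsto h_\delta(t)$ is $C^1$ on
$\cD\times(0,1)$. Its number of effective parameters is
$$\dim\cH=\max_{\delta\in\cD}\ \dim\spn_j\{\partial_jh_\delta\},$$
where $\partial_j$ is differentiation in the $j$-th local coordinate of
$\delta$. A stopping model with pgfs $\{f_\delta\mid\delta\in\cD\}$ is
\emph{connected and smooth} if $\cD$ is a connected manifold of this kind and
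$(\delta,t)\mapsto f_\delta(t)$ is $C^1$ on $\cD\times\{t\in\C\mid|t|<1\}$.
\end{definition}

\section{Smooth families closed under composition}

For a $C^1$ diffeomorphism $h$ between intervals and a continuous function
$\xi$, write $h^*\xi=(\xi\circ h)/h'$. This is the pullback of $\xi$ as a
vector field, and $(h_1\circ h_2)^*=h_2^*h_1^*$.

\subsection{The group $\Gamma$}

Let $e(x)=(\cos x,\sin x)^\top$. Let $\Gamma$ be the set of continuous
$\gamma:\R\to\R$ for which there is $A=A_\gamma\in SL_2(\R)$ such that $Ae(x)$
is a positive multiple of $e(\gamma(x))$ for all $x$. With the topology of
pointwise convergence, $\Gamma$ is a connected three-dimensional Lie group, the
universal cover of $SL_2(\R)$. It contains the translations, and
\begin{equation}\label{eq:gamma}
\gamma(x+\pi)=\gamma(x)+\pi,\qquad
\gamma'(x)=|Ae(x)|^{-2}\in\big[\,\|A\|^{-2},\|A\|^2\,\big].
\end{equation}
We call $\gamma$ \emph{hyperbolic} if $|\operatorname{tr}A|>2$. In that case an
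eigenvector $e(x_0)$ with eigenvalue of modulus less than one gives
\begin{equation}\label{eq:hyp}
\gamma(x_0)=x_0+q\pi\ \text{ for some }q\in\mathbb Z,\qquad\gamma'(x_0)>1 .
\end{equation}

The space $\mathcal Q=\spn\{1,\cos2x,\sin2x\}$ consists of the quadratic forms
in $e(x)$, and $\gamma^*$ acts on it by substituting $Ae(x)$ for $e(x)$.
Conversely, every increasing $C^1$ diffeomorphism $\beta$ of $\R$ with
$\beta^*\mathcal Q=\mathcal Q$ lies in $\Gamma$. Indeed, $1/\beta'=\beta^*1$ is
a positive definite form, so $\beta'=c\gamma'$ with $c>0$ and
$\gamma\in\Gamma$. The affine map $\beta\circ\gamma^{-1}$ preserves
$\mathcal Q$, which forces $c=1$.

\subsection{The invariant space of a closed family}

\begin{definition}
Let $V$ be a vector space of continuous functions on $(0,1)$. It is of
\emph{affine type} if there are an open interval $J\subset(0,1)$ and an
increasing $C^1$ diffeomorphism $\Lambda:J\to\R$ such that restriction to $J$
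maps $V$ isomorphically onto $\Lambda^*\spn\{1,x\}$. It is of \emph{projective
type} if $V=\Lambda^*\mathcal Q$ for an increasing $C^1$ diffeomorphism
$\Lambda:(0,1)\to\R$.
\end{definition}

Both types are preserved under pullback by increasing or decreasing $C^1$
diffeomorphisms of $(0,1)$. The next result, proved in Appendix 1, adapts Lie's
classification to semigroups that need not contain the identity and are only
$C^1$ in the parameter.

\begin{proposition}\label{prop:structure}
Let $\cH$ be a smooth family closed under composition. There is a vector space
$V$ of continuous functions on $(0,1)$, of dimension $d\le3$, such that
$$\partial_jh_\delta/h_\delta'\in V\quad\text{and}\quad h_\delta^*V=V
\qquad\text{for all $\delta$ and $j$.}$$
In particular $\dim\cH\le d$. Moreover:
\begin{enumerate}
\item If $d=2$, then $V$ is of affine type, and $|\det(h^*|_V)|$ is not
constant on $\cH$.
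\item If $d=3$, then $V$ is of projective type, and
$S=\Lambda\circ\cH\circ\Lambda^{-1}$ is a subsemigroup of $\Gamma$ whose
interior contains a hyperbolic element.
\end{enumerate}
\end{proposition}

\section{Upper bounds on the number of parameters}

\subsection{Preliminary results}

The bounds two and one each rely on a proposition proved in Appendix 2. The
first limits the elasticity of a nested scheme by a constant that does not
depend on the number of layers.

\begin{proposition}\label{prop:elastic}
Let $0<p<1$, and let $h$ be generated by a nested scheme with $\E N^p<\infty$.
Then $h(t)\le t^p$ for all small $t$. If in addition $h(t)\ge t$ for
arbitrarily small $t>0$, then
$$\limsup_{t\to0}\cE_h(t)\le C_p:=2^{1/p^3}.$$
\end{proposition}

The second limits how far a single connected layer can move within the groups
of Section 3.

\begin{proposition}\label{prop:layer}
Let $\{f_\delta\}$ be the pgfs of a connected smooth stopping model. Let $W$
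and $W'$ be spaces with $f_\delta^*W'=W$ and
$\partial_jf_\delta/f_\delta'\in W$ for all $\delta$ and $j$.
\begin{enumerate}
\item If $W$ is of projective type, the maps $f_\delta^*:W'\to W$ and their
inverses are bounded uniformly in $\delta$.
\item If $W$ is of affine type, $|\det f_\delta^*|$, computed in fixed bases,
is bounded away from $0$ and $\infty$.
\end{enumerate}
\end{proposition}

\subsection{Main result}

\begin{theorem}\label{thm:upper}
Let $\cH$ be a smooth family closed under composition. Then $\dim\cH\le3$.
Moreover, $\dim\cH\le2$ under either of the following conditions:
\begin{enumerate}
\item[(a)] There is $p>0$ such that every $h\in\cH$ is generated by a nested
scheme with $\E N^p<\infty$.
\item[(b)] Every $h\in\cH$ is generated by a nested scheme with $\Pr(N=1)>0$.
\end{enumerate}
The number of layers and the value of $\E N^p$ need not be bounded over $\cH$.
\end{theorem}

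\begin{proof}
The first claim is part of Proposition~\ref{prop:structure}. Suppose that
$\dim\cH=3$, and let $\Lambda$ and $S$ be as in that proposition. Replacing
every $h$ by $\bar h$ preserves (a) and (b). It replaces $\Lambda(t)$ by
$-\Lambda(1-t)$ and each $\gamma\in S$ by $-\gamma(-x)$.

Assume (a), with $p<1$ without loss of generality. Take a hyperbolic $\gamma$
in the interior of $S$, with $x_0$ and $q$ as in \eqref{eq:hyp}. By passing to
duals we may assume $q\ge0$.

If $q=0$, then $\Lambda^{-1}\circ\gamma^{\circ n}\circ\Lambda\in\cH$ fixes the
points $\Lambda^{-1}(x_0-i\pi)$, which tend to $0$ as $i\to\infty$. Its
elasticity at these points is $\gamma'(x_0)^n$. For large $n$ this contradicts
Proposition~\ref{prop:elastic}.

Now let $q>0$. Fix an integer $r>2C_p/p$ and a compact interval $I$, centered
at $x_0$ and shorter than $\pi$, on which $\gamma'>1$. For distinct small
$\epsilon_1,\dots,\epsilon_r$, put
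$$\beta_j(x)=\gamma(x-\epsilon_j)+\epsilon_j-q\pi .$$
Then $\beta_j+q\pi\in S$, $\beta_j'>1$ on $I$, and $\beta_j$ fixes
$x_j=x_0+\epsilon_j\in I$. Hence $\beta_j^{-1}$ contracts $I$ towards $x_j$,
and we can fix $n$ such that the $r$ intervals
$(\beta_j^{\circ n})^{-1}(I)\subset I$ are disjoint. With $\tau=nq\pi$, define
$$h_j=\Lambda^{-1}\circ(\beta_j^{\circ n}+\tau)\circ\Lambda\in\cH,\qquad
I_i=\Lambda^{-1}(I-i\tau).$$
The intervals $I_i$ tend to $0$, and $h_1^{-1}(I_i),\dots,h_r^{-1}(I_i)$ are
disjoint subintervals of $I_{i+1}$.

Each $h_j$ satisfies $h_j(t)>t$ at the points $\Lambda^{-1}(x_j-i\tau)$. By
Proposition~\ref{prop:elastic}, all $r$ elasticities are at most $2C_p$ near
$0$. The elasticity is the factor by which a map expands the measure $dt/t$.
Writing $|I_i|=\int_{I_i}dt/t$, we obtain
\begin{equation}\label{eq:growth}
|I_{i+1}|\ge\frac{r}{2C_p}\,|I_i|\qquad\text{for all large }i .
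\end{equation}
On the other hand, the points $t_i=\Lambda^{-1}(x_1-i\tau)$ satisfy
$t_i=h_1(t_{i+1})\le t_{i+1}^p$ for large $i$, so $-\log t_i=O(p^{-i})$. Since
$I_i\subset(t_{i+1},1)$, it follows that $|I_i|=O(p^{-i})$. This contradicts
\eqref{eq:growth}, because $r/(2C_p)>1/p$.

Assume (b). Every stopping variable then has positive mass at one, so the
derivative of every layer has a limit in $(0,\infty]$ at $0$. The same holds
for every $h\in\cH$. After passing to duals if necessary, $S$ contains a
non-empty open set of elements with $\gamma(0)<0$. For these, $h(t)<t$ at
points tending to $0$, so the limit is finite. The $\gamma\in\Gamma$ for which
$(\Lambda^{-1}\circ\gamma\circ\Lambda)'$ has a finite positive limit at $0$
form a subgroup. It has interior points, so it equals $\Gamma$. But the element
with $\gamma(0)=0$ and $A_\gamma=\operatorname{diag}(2,1/2)$ fixes the points
of $(\pi/2)\mathbb Z$ with derivatives alternating between $1/4$ and $4$, a
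contradiction.
\end{proof}

\subsection{Layers that do not share parameters}

\begin{theorem}\label{thm:free}
For $i=1,\dots,k$, let $\cL_i$ be one of the families $\{f_\delta\}$,
$\{\bar f_\delta\}$, $\{f_\delta^{-1}\}$, $\{\bar f_\delta^{-1}\}$, where
$\{f_\delta\}$ are the pgfs of a connected smooth stopping model that may
depend on $i$. If
$$\cH=\{\ell_k\circ\dots\circ\ell_1\mid\ell_1\in\cL_1,\dots,\ell_k\in\cL_k\}$$
is closed under composition, then $\dim\cH\le1$.
\end{theorem}

\begin{proof}
The family $\cH$ is smooth over the product of the parameter spaces. Let $V$ be
as in Proposition~\ref{prop:structure}, and suppose $d\ge2$. Fix
$\ell_i^0\in\cL_i$, put $V_0=V$, and define $V_i$ by
$(\ell_i^0)^*V_i=V_{i-1}$. Then $V_k=V$. Varying only the $i$-th layer in
Proposition~\ref{prop:structure} gives
$$\ell^*V_i=V_{i-1},\qquad\partial_j\ell/\ell'\in V_{i-1}
\qquad(\ell\in\cL_i).$$
These relations pass to duals, with both spaces reflected. They pass to
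inverses, with the two spaces exchanged, because
$\partial_j(\ell^{-1})/(\ell^{-1})'=-(\ell^{-1})^*(\partial_j\ell/\ell')$.
So Proposition~\ref{prop:layer} applies to each stopping model, and its
conclusions carry over to $\ell^*:V_i\to V_{i-1}$ and to the products
$h^*=\ell_1^*\cdots\ell_k^*$ on $V$.

If $d=3$, the maps $h^*|_V$ are therefore bounded, whereas the powers of a
hyperbolic element act unboundedly on $\mathcal Q$. If $d=2$, the
multiplicative function $|\det(h^*|_V)|$ is bounded away from $0$ and $\infty$
on the semigroup $\cH$, so it is identically one. Both cases contradict
Proposition~\ref{prop:structure}.
\end{proof}

\begin{remark}
Geometric stopping attains this bound. With $k=2$, the theorem covers the four
composite transformations in Definition 4 of Valero and Ginebra (2026), without
assuming that the stopping model itself is closed under composition. Our
smoothness condition is somewhat stronger than their condition that each
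probability be $C^1$.
\end{remark}

\section{Distortions generated by a minimum of maxima}

To attain the bounds, we must write every member of a given group of
distortions exactly as $\bar g\circ f$, with $f$ and $g$ pgfs. The case of the
identity, in which the minimum undoes the maximum, underlies the extreme
reversible models of Valero and Ginebra (2025); see also Satheesh and Nair
(2003).

Let $\Omega=\C\setminus(-\infty,0]$. Call a holomorphic function $B$
\emph{typically real} on its domain if $\Im B(z)$ has the same sign as $\Im z$.
Such a function has positive derivative at real points. We use two classical
facts.
\begin{enumerate}
\item[(F1)] If $\Re B'>0$ on a convex domain, then $B$ is injective. If also
the domain is symmetric about $\R$ and $B$ is real at real points, then $B$ is
typically real. Both claims follow by integrating $B'$ along segments.
\item[(F2)] If $B$ is typically real on $\Omega$ and $B(0+)=0$, then $B$ is a
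complete Bernstein function (Schilling, Song and Vondra\v{c}ek, 2012,
Theorem 6.2). In particular $(-1)^{n-1}B^{(n)}\ge0$ on $(0,\infty)$ for
$n\ge1$. Hence, if also $B(1)=1$, then $\bar B(t)=1-B(1-t)$ is a pgf of order
one.
\end{enumerate}

The idea is to choose $f$ so that $f^{-1}$ maps all of $\Omega$ into a thin
neighborhood of $[0,1]$ on which $h$ is typically real. Then (F2) applies to
$h\circ f^{-1}$. The two propositions below are proved in Appendix 3.

\begin{proposition}\label{prop:thin}
Let $a\le0$, $b>1$, $\alpha>0$, let $m\ge2$ be an integer, and put
$$Q(t)=\Big(\frac{t-a}{b-t}\Big)^me^{\alpha t}.$$
Then $Q$ has non-negative Taylor coefficients at $0$. The inverse of
$Q:(a,b)\to(0,\infty)$ extends to a typically real function $Q^{-1}$ on
$\Omega$, whose values $t$ satisfy
$$a<\Re t<b,\qquad|\Im t|<\pi/\alpha,\qquad|\arg(t-a)|<\pi/m .$$
\end{proposition}

The distortions needed for three parameters oscillate at both endpoints. The
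next definition allows for this.

\begin{definition}
Let $m\ge2$ be an integer. A distortion $h$ is \emph{$m$-regular} if
$\omega(z)=\log h(e^z)$ extends holomorphically to a half-strip
$\Pi=\{\Re z<-R,\ |\Im z|<\pi\}$, and $\omega'(\Pi)$ lies in a compact subset
of $\{0<\Re w<m\}$.
\end{definition}

\begin{proposition}\label{prop:weld}
Let $h$ be $m$-regular and $\sigma=h^{1/m}$. There are a pgf $f_0$ of order one
and a real-analytic function $\Phi$ near $0$, with $\Phi(0)=0$ and
$\Phi'(0)>0$, such that $\bar f_0(s)=\Phi(\sigma(s))$ for all small $s>0$.
\end{proposition}

\begin{theorem}\label{thm:rep}
Let $h$ be a distortion.
\begin{enumerate}
\item[(a)] If $h$ is analytic with $h'>0$ on the closed interval $[0,1]$, then
$h=\bar g\circ f$ for pgfs $f$ and $g$ of order one whose radii of convergence
exceed one.
\item[(b)] If $h$ and $\bar h$ are $m$-regular, then $h=\bar g\circ f$ for pgfs
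$f$ and $g$ of order $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $a<0$, $b>1$ and $\alpha>0$ such that $h$ is holomorphic with
$\Re h'>0$ on the rectangle $a<\Re t<b$, $|\Im t|<\pi/\alpha$. By (F1), $h$ is
typically real there. With $Q$ as in Proposition~\ref{prop:thin} for $m=2$, put
\begin{equation}\label{eq:f}
f(t)=\frac{Q(t)-Q(0)}{Q(1)-Q(0)} .
\end{equation}
This is a pgf of order one with radius of convergence $b$. The function
$$B(u)=h(f^{-1}(u))=h\Big(Q^{-1}\big(Q(0)+(Q(1)-Q(0))u\big)\Big)$$
is typically real on $\C\setminus(-\infty,-c]$, where
$c=Q(0)/(Q(1)-Q(0))>0$. By (F2), $g=\bar B$ is a pgf of order one. It is
holomorphic for $|t|<1+c$, and $h=\bar g\circ f$.

(b) We first remove the singularity at $1$. Apply
Proposition~\ref{prop:weld} to $\bar h$, with $\sigma=\bar h^{1/m}$, and define
the distortion
$$\kappa=\bar\sigma\circ f_0^{-1}=1-\big(1-h\circ f_0^{-1}\big)^{1/m}.$$
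Near $0$ we have $\bar\kappa=\sigma\circ\bar f_0^{-1}=\Phi^{-1}$. So $\kappa$
extends analytically, with positive derivative, to $(0,b]$ for some $b>1$.

Next we examine $\kappa$ near $0$. Since $f_0^{-1}$ is real-analytic at $0$
with positive derivative, $\arg f_0^{-1}(t)=(1+O(|t|))\arg t$. Since $h$ is
$m$-regular and $\Im\omega(x+iy)=\int_0^y\Re\omega'(x+iv)\,dv$, there is $c>0$
such that $\Im\omega(z)/\Im z\in[c,m-c]$ for non-real $z\in\Pi$. Hence, on the
sector
$$\Sigma=\{0<|t|<r,\ |\arg t|<\pi/m\}$$
with $r$ small, $\arg h(f_0^{-1}(t))$ has the sign of $\arg t$ and modulus less
than $\pi$. Also $|h\circ f_0^{-1}|<1$ there, because $\omega'$ is bounded. The
map $w\mapsto1-(1-w)^{1/m}$ is typically real on the unit disc, so $\kappa$ is
typically real on $\Sigma$.

By (F1), $\kappa$ is also typically real on a rectangle $r/2<\Re t<b$,
$|\Im t|<\epsilon$, with $\epsilon<r/2$. The two extensions agree, since the
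intersection of the domains is convex and contains a real interval. Take $Q$
with $a=0$, $\alpha=\pi/\epsilon$ and the present $m$ and $b$. Then
$P=Q/Q(1)$ is a pgf of order $m$. By Proposition~\ref{prop:thin}, $P^{-1}$ maps
$\Omega$ into the union of $\Sigma$ and the rectangle. By (F2),
$\kappa\circ P^{-1}=\bar g_0$ for a pgf $g_0$ of order one.

Put $f=P\circ f_0$ and $g(t)=g_0(t)^m$. Then $\bar\sigma=\bar g_0\circ f$, so
$\sigma=g_0\circ\bar f$ and $\bar h=\sigma^m=g\circ\bar f$. Taking duals gives
$h=\bar g\circ f$.
\end{proof}

\section{Examples of stable extensions with two and three parameters}

\begin{theorem}\label{thm:examples}
For $d=2$ and $d=3$ there is a smooth family $\cH_d$ with $\dim\cH_d=d$ that is
a non-commutative group, and each of whose members is generated by an
$N_2$-stopped minimum of $N_1$-stopped maxima. In particular,
$\mathcal T_{\cH_d}$ is a statistically stable extension.
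\begin{enumerate}
\item For $d=2$, both $N_1$ and $N_2$ have exponential tails and positive mass
at one, and their probabilities are analytic in the two parameters.
\item For $d=3$, the family is indexed by $\gamma\in\Gamma$. With
$m=\lfloor\|A_\gamma\|^2\rfloor+1$, both $N_1$ and $N_2$ have finite moments of
all positive orders below $1/m$, and the sample size has finite moments of all
positive orders below $1/m^2$.
\end{enumerate}
\end{theorem}

The next two subsections prove the theorem.

\subsection{Two parameters with exponential tails}

For $\mu\in\R$ and $\nu>0$, let
$$h_{\mu,\nu}(t)=\frac12+\frac1\pi\arctan(\mu-\nu\cot\pi t).$$
These are the maps $x\mapsto\nu x+\mu$ in the coordinate $x=-\cot\pi t$, so
they form a smooth non-commutative group $\cH_2$ of dimension two. As
distributions on $(0,1)$ they belong to the cdf--quantile family of Smithson
and Shou (2017). We show that they arise from randomly stopped extremes.

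Differentiation gives
$$\frac1{h_{\mu,\nu}'(t)}
=\frac{\sin^2\pi t+(\mu\sin\pi t-\nu\cos\pi t)^2}{\nu}
=c-\sqrt{c^2-1}\,\cos(2\pi t-\varphi),$$
where $c=(1+\mu^2+\nu^2)/(2\nu)\ge1$ and $\varphi$ is real. Suppose
$|\Im t|<1/(2\pi c)$. Then $|\tanh(2\pi\Im t)|<1/c$, so
$\sqrt{c^2-1}\,\cosh(2\pi\Im t)<c$. Thus $h_{\mu,\nu}$ extends holomorphically
to this strip, with $\Re h_{\mu,\nu}'>0$.

The proof of Theorem~\ref{thm:rep}(a) therefore applies with
$$Q(t)=\Big(\frac{1+t}{2-t}\Big)^2
\exp\Big(\frac{\pi^2(1+\mu^2+\nu^2)}{\nu}\,t\Big).$$
The pgf of $N_1$ is the function $f$ in \eqref{eq:f}, and that of $N_2$ is
$g=\bar h_{\mu,\nu}\circ\bar f^{-1}$. Both have order one and radius of
convergence larger than one. By inversion and composition of power series,
their coefficients are analytic in $(\mu,\nu)$. Applying the extension with
$(\mu_1,\nu_1)$ and then with $(\mu_2,\nu_2)$ amounts to applying it once with
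$(\mu_2+\nu_2\mu_1,\nu_1\nu_2)$.

\subsection{Three parameters}

Let $Y(x)=x+x^3$, and define
$$\Lambda(t)=Y^{-1}\Big(\log\frac t{1-t}\Big),\qquad
h_\gamma=\Lambda^{-1}\circ\gamma\circ\Lambda\quad(\gamma\in\Gamma).$$
These distortions form a smooth group $\cH_3$ isomorphic to $\Gamma$. At the
identity their parameter derivatives span $\Lambda^*\mathcal Q$, so
$\dim\cH_3=3$.

Fix $\gamma$, and let $m=\lfloor\|A_\gamma\|^2\rfloor+1\ge2$. We check that
$h_\gamma$ is $m$-regular. The function $\omega(z)=\log h_\gamma(e^z)$ is given
by
$$y=z-\log(1-e^z),\quad x=Y^{-1}(y),\quad H=Y(\gamma(x)),\quad
\omega=H-\log(1+e^H).$$
The critical values of $Y$ are purely imaginary, so $Y^{-1}$ extends
holomorphically to $\Re y<0$. Let $\Re z\to-\infty$ with $|\Im z|<\pi$. Then
$\Im y$ stays bounded, $|x|\to\infty$, and $(Y^{-1})'(y)=1/(1+3x^2)\to0$. Hence
$\Im x\to0$. The analytic periodic function $\gamma(x)-x$ extends to a bounded
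holomorphic function on a strip around $\R$. So $H$ is eventually defined, and
$H/z\to1$. It follows that $\omega$ is holomorphic on a half-strip $\Pi$, with
$$\frac{\omega(z)}z\to1,\qquad
\omega'(z)=\frac1{1+e^H}\cdot\frac{Y'(\gamma(x))}{Y'(x)}\cdot
\frac{\gamma'(x)}{1-e^z}=\gamma'(\Re x)+o(1).$$
By \eqref{eq:gamma}, and since $m>\|A_\gamma\|^2$, the distortion $h_\gamma$ is
$m$-regular. Moreover $h_\gamma(t)=t^{1+o(1)}$ as $t\to0$. Because
$\Lambda(1-t)=-\Lambda(t)$, the dual $\bar h_\gamma$ is the member indexed by
$-\gamma(-x)$, whose matrix has the same norm. It therefore has the same two
properties.

Theorem~\ref{thm:rep}(b) now gives $h_\gamma=\bar g\circ f$ and
$\bar h_\gamma=g\circ\bar f$, with $f$ and $g$ of order $m$. Consequently, as
$s\to0$,
$$\bar g(s)=s^{1/m+o(1)},\qquad\bar f(s)=s^{1/m+o(1)},\qquad
\overline{g\circ f}(s)=s^{1/m^2+o(1)} .$$
The stated moments follow from \eqref{eq:tail}. This completes the proof of
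Theorem~\ref{thm:examples}.

\begin{remark}
The exponent $1/m$ cannot be raised in general. Let $\lambda>1$ be a
non-integer, and take $\gamma(0)=0$ and
$A_\gamma=\operatorname{diag}(\lambda^{-1/2},\lambda^{1/2})$, so that
$m=\lceil\lambda\rceil$. Both $h_\gamma$ and $\bar h_\gamma$ have fixed points
tending to $0$ at which the elasticity is $\lambda$. By \eqref{eq:basic}, in
\emph{any} factorization $h_\gamma=\bar g\circ f$ both pgfs have order at least
$m$. At the respective fixed points,
$$t=\bar g(f(t))\le\bar g(t^m),\qquad s=g(\bar f(s))\le\bar f(s)^m .$$
By \eqref{eq:moment}, $\E N_1^{1/m}=\E N_2^{1/m}=\infty$. This argument does
not depend on our choice of the coordinate $\Lambda$.
\end{remark}

\section{Discussion}

Among smooth families, nesting randomly stopped extremes raises the largest
number of parameters of a stable extension from one to three, and more than two
layers bring no further gain. The second parameter is compatible with
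exponential tails, positive mass at one and analytic probabilities. The third
is not. It requires schemes that never use just one observation and, for every
$p>0$, a scheme whose sample size has an infinite moment of order $p$.

We leave two questions open. In Section 6.2 the distortions are analytic in the
parameter, but the order $m$ of the two stopping variables jumps, and we do not
know whether a continuous choice exists. We also do not know whether
Theorem~\ref{thm:free} holds for disconnected stopping models.

\section*{Appendix 1: Proof of the proposition in Section 3}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
\emph{Step 1: the space $V$.} The \emph{rank} of a family at a parameter value
is the dimension of the span of its parameter derivatives. Functions are
linearly independent exactly when some matrix of their values at finitely many
points is invertible. Hence rank is lower semicontinuous.

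Suppose that the product family $h_{\delta_1}\circ\dots\circ h_{\delta_n}$ has
rank $r$ somewhere. Then evaluation at suitable points $t_1,\dots,t_r$ is a
submersion at an interior point of $\cD^n$, so its image in $\R^r$ has interior
points. By closure under composition, this image lies in a $C^1$ image of
$\cD$, which is Lebesgue null if $r>\dim\cD$. So the ranks of all product
families have a finite maximum $d$. If $d=0$, take $V=\{0\}$. Otherwise,
restrict a product family to obtain $\{k_c\mid c\in U\}\subset\cH$, where
$U\subset\R^d$ is a ball and the rank is $d$ throughout. Put
$$L_c=\spn_j\{\partial_jk_c/k_c'\},\qquad
R_c=\spn_j\{(\partial_jk_c)\circ k_c^{-1}\}.$$

Let $h$ be the identity or a member of $\cH$. The parameter derivatives of
$(b,c)\mapsto k_b\circ h\circ k_c$ span
$$\big\{[(k_b\circ h)'\,\xi]\circ k_c\ \big|\ \xi\in h^*L_b+R_c\big\}.$$
This space has dimension at most $d$, so $h^*L_b=R_c$. Taking the identity for
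$h$ shows that all the $L_b$ and $R_c$ equal one space $V$. Then $h^*V=V$ for
all $h\in\cH$. The same computation for
$(\delta,c)\mapsto h_\delta\circ k_c$ gives
$\partial_jh_\delta/h_\delta'\in V$.

\emph{Step 2: flows.} Let $\xi\in V$. Since $R_c=V$, we can write
$\xi\circ k_c=\sum_jv_j(c)\,\partial_jk_c$. Evaluation at $d$ suitable points
shows that the $v_j$ are continuous. By Peano's theorem, $\dot c=v(c)$ has a
solution $c(s)$ for $|s|<\epsilon$. The distortions
$\phi_s=k_{c(s)}\circ k_{c(0)}^{-1}$ satisfy
$$\phi_0(t)=t,\qquad\partial_s\phi_s=\xi\circ\phi_s,\qquad\phi_s^*V=V .$$
If $\xi$ vanishes on an open interval, then $\phi_s$ is the identity there. By
analyticity it is the identity everywhere, so $\xi=0$. Thus restriction to any
open interval is injective on $V$.

Let $J$ be a component of $\{\xi>0\}$, and let $\Lambda$ be a primitive of
$1/\xi$ on $J$. As long as the trajectory of $t\in J$ stays in $J$,
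$$\Lambda(\phi_s(t))=\Lambda(t)+s,\qquad\phi_s'(t)=\xi(\phi_s(t))/\xi(t).$$
We claim that $\Lambda(J)=\R$. Otherwise $\Lambda$ has a finite limit at an
endpoint $t_*$ of $J$, and a nearby $t\in J$ first reaches $t_*$ at a time
$s_0$ with $|s_0|<\epsilon$. This is impossible if $t_*\in\{0,1\}$. If
$t_*\in(0,1)$, then $\xi(t_*)=0$. Approaching $t$ from the side away from $t_*$
gives $\phi_{s_0}'(t)=0$, which is also impossible.

\emph{Step 3: the bound $d\le3$.} Let $\tilde V$ be the $d$-dimensional space
of functions on $\R$ with $V|_J=\Lambda^*\tilde V$. It contains the constant
$1$, and by Step 2 it is invariant under translations. A $d$-dimensional
translation invariant space of continuous functions on $\R$ is the solution
space of a linear differential equation of order $d$ with constant coefficients
(see Anselone and Korevaar, 1964). In particular its elements are analytic.

Let $\eta,\zeta\in\tilde V$. In the coordinate $\Lambda$, on a bounded interval
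and for small $s$, the maps that Step 2 attaches to $\eta$ form the flow of
$\eta$. Differentiating the pullback of $\zeta$ at $s=0$ shows that
$[\eta,\zeta]=\eta\zeta'-\eta'\zeta$ agrees on that interval with an element of
$\tilde V$. By analyticity, $[\eta,\zeta]\in\tilde V$.

We now use Lie's argument. If $d\ge2$, then $\tilde V$ contains functions
vanishing at $0$ to orders exactly $d-2$ and $d-1$. Their bracket vanishes to
order exactly $2d-4$. No non-zero element vanishes to order $d$ or more, so
$2d-4\le d-1$ and $d\le3$.

\emph{Step 4: the case $d=2$.} Here $\tilde V$ is $\spn\{1,x\}$ or
$\spn\{1,e^{ax}\}$ with $a\ne0$. In the second case, repeat Steps 2 and 3 with
the element of $V$ represented by $e^{ax}$ in place of $\xi$. The new interval
contains $J$, and on $J$ the new coordinate is $-e^{-ax}/a$. The new $\tilde V$
is therefore $\spn\{1,x\}$ on a half-line, and so on all of $\R$. Hence $V$ is
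of affine type. The maps $\phi_s$ attached to the function $x$ act as
$x\mapsto e^sx$, so $\det(\phi_s^*|_V)=e^{-s}$. Since
$\phi_s=k_{c(s)}\circ k_{c(0)}^{-1}$, the function $|\det(h^*|_V)|$ is not
constant on $\cH$.

\emph{Step 5: the case $d=3$.} Let $0,a,b$ be the characteristic roots of the
differential equation. Consider the brackets
$$[e^{ax},e^{bx}]=(b-a)e^{(a+b)x},\quad[e^{ax},xe^{ax}]=e^{2ax},\quad
[x,e^{bx}]=(bx-1)e^{bx}.$$
The first forces $b=-a$ when $a$ and $b$ are distinct and non-zero. The other
two exclude $a=b\ne0$ and $a=0\ne b$. So $\tilde V$ is spanned by
$\{1,x,x^2\}$, $\{1,\cosh\lambda x,\sinh\lambda x\}$ or
$\{1,\cos\lambda x,\sin\lambda x\}$, with $\lambda>0$.

In the first two cases, replace $\xi$ as in Step 4 by the element represented
by $1+x^2$ or $\cosh\lambda x$. The new coordinate is $\arctan x$ or
$\lambda^{-1}\arctan\sinh\lambda x$, and it leads to the third case. After
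rescaling $\xi$ we have $\tilde V=\mathcal Q$. For $s\ne0$, the distortion
$\phi_s$ attached to $\sin2x$ is not the identity, and its fixed points
accumulate at both ends of $J$. By analyticity $J=(0,1)$, so $V$ is of
projective type.

By Section 3.1, $S\subset\Gamma$. The map
$c\mapsto\Lambda\circ k_c\circ\Lambda^{-1}$ from $U\subset\R^3$ to $\Gamma$ is
continuous and locally injective. By invariance of domain, the interior
$S^\circ$ is non-empty, and it is a semigroup. If $S^\circ$ had no hyperbolic
element, it would contain an open set on which $|\operatorname{tr}A|<2$, and
hence an element whose matrix has finite order. A power of that element lies in
$S^\circ$ and has the identity matrix. It has hyperbolic elements arbitrarily
close to it, a contradiction.
\end{proof}

\section*{Appendix 2: Proofs of the propositions in Section 4}

\begin{proof}[Proof of Proposition~\ref{prop:elastic}]
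Let $T=f_k\circ\dots\circ f_1$ be the pgf of $N$. By \eqref{eq:basic}, the
composition of any subset of the layers, in their original order, is at most
$\bar T=\bar f_k\circ\dots\circ\bar f_1$. By \eqref{eq:moment},
$\bar T(t)\le t^p$ for small $t$. This proves the first claim. It also shows
that, in the coordinate $y=-\log t$, there is $y_*>0$ such that
\begin{equation}\tag{A}
\text{every such composition sends each $y\ge y_*$ to a value at least $py$.}
\end{equation}

Choose $y_0\ge y_*/p$ with $h(e^{-y_0})\ge e^{-y_0}$. Let $y_i$ be the value
after $i$ layers, so that $y_k\le y_0$. Applying (A) to the first $i$ layers
and to the remaining ones gives
$$py_0\le y_i\le z:=y_0/p\qquad(0\le i\le k).$$

A minimum layer $\ell$ decreases $y$ by $\log(\ell(t)/t)$. This amount is
non-negative, and by concavity it is non-decreasing in $y$. Let $L$ be the sum
of $y_{i-1}-y_i$ over the minimum layers. Apply only the minimum layers,
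starting from $z+L$. If the final value exceeded $z$, so would all the
intermediate values. The layer with index $i$ would then subtract at least
$y_{i-1}-y_i$, and the final value would be at most $z$. So the final value is
at most $z$, and (A) gives $p(z+L)\le z$. Hence $L\le y_0/p^2$.

A maximum layer of order $m_i$ satisfies
$y_i-y_{i-1}\ge(m_i-1)y_{i-1}\ge(m_i-1)py_0$. Since $y_k\le y_0$, these
increases add up to at most $L$. Thus $\sum(m_i-1)\le p^{-3}$, the sum being
over the maximum layers. By \eqref{eq:basic},
$$\limsup_{t\to0}\cE_h(t)\le\prod m_i\le\prod2^{m_i-1}\le C_p ,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Fix $\delta_0$, write $f=f_{\delta_0}$, and put
$\psi_\delta=f^{-1}\circ f_\delta$. Then $\psi_\delta^*W=W$ and
$f_\delta^*=\psi_\delta^*f^*$, so it suffices to prove the bounds for
$\psi_\delta^*|_W$. Let $Z\subset W$ be spanned by the functions
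$\partial_j\psi_\delta/\psi_\delta'=\partial_jf_\delta/f_\delta'$, over all
$\delta$ and $j$. By smoothness of the stopping model, the elements of $Z$
extend meromorphically to the unit disc.

We need one observation:
\begin{equation}\tag{B}
\text{if $Z\subset\R\zeta$ and $\zeta\in W$ has no zeros, then
$\psi_\delta^*\zeta=\zeta$ for all $\delta$.}
\end{equation}
Indeed, write $\partial_j\psi_\delta/\psi_\delta'=c_j(\delta)\zeta$, and let
$G$ be a primitive of $1/\zeta$. Then
$\partial_j(G\circ\psi_\delta^{-1})=-c_j(\delta)$ does not depend on $t$. By
connectedness, $G\circ\psi_\delta^{-1}-G$ is constant in $t$, which gives (B).

\emph{Projective type.} By periodicity, an element of $W$ with one zero has
zeros accumulating at $0$. So non-zero elements of $Z$, being meromorphic at
$0$, have no zeros in $(0,1)$. It follows that $\dim Z\le1$, and (B) applies
with $\zeta=\Lambda^*\tilde\zeta$ for some positive
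$\tilde\zeta\in\mathcal Q$. The elements
$\gamma=\Lambda\circ\psi_\delta\circ\Lambda^{-1}$ of $\Gamma$ then satisfy
$\gamma'=(\tilde\zeta\circ\gamma)/\tilde\zeta
\le\max\tilde\zeta/\min\tilde\zeta$. Since $\max\gamma'=\|A_\gamma\|^2$, their
matrices are bounded in $SL_2(\R)$, and so are the inverse matrices.

\emph{Affine type.} Let $\xi,\eta\in W$ restrict to $1/\Lambda'$ and
$\Lambda/\Lambda'$ on $J$. The integrals of $1/\xi$ and $1/\eta$ diverge at the
ends of $J$, so both functions vanish at any end that lies in $(0,1)$. Thus $J$
is a component of the complement of the common zero set of $W$. Each
$\psi_\delta$ preserves that set, so $\psi_\delta(J)=J$ by connectedness. The
positive function $1/(\Lambda\circ\psi_\delta\circ\Lambda^{-1})'$ lies in
$\spn\{1,x\}$ and is therefore constant. Hence
$$\Lambda\circ\psi_\delta=a_\delta\Lambda+b_\delta\ \text{ on }J,\qquad
\det(\psi_\delta^*|_W)=1/a_\delta .$$

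Suppose that $a_n\to0$ or $a_n\to\infty$ along a sequence of parameters, with
pgfs $f_n$. Along a subsequence, $a_nx+b_n$ converges on some half-line to a
constant in $[-\infty,\infty]$. By Montel's theorem we may also assume that
$f_n$ converges locally uniformly on the unit disc. The limit is constant on an
interval and vanishes at $0$, so $f_n\to0$. Hence $\psi_n\to0$ on $(0,1)$. As
the ends of $J$ are fixed, $J=(0,1)$. Also $a_nx+b_n\to-\infty$ for every $x$,
so $x_n=-b_n/a_n\to+\infty$.

The elements of $Z$ have no common zero $t\in(0,1)$, since $f_\delta(t)$ would
then be independent of $\delta$. If $Z\ne W$, this forces $Z=\R\xi$, and (B)
gives $a_\delta\equiv1$. So $Z=W$. Then $\Lambda=\eta/\xi$ is meromorphic in
the unit disc, and it has a pole at $0$.

Choose a neighborhood $O$ of $0$ on which $|1/\Lambda|<1$ and which $f$ maps
properly onto a disc $|u|<\epsilon$. Counting preimages with multiplicity, the
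polynomial
$$M(u,X)=\prod_{w\in O,\ f(w)=u}\big(X-1/\Lambda(w)\big)$$
has coefficients holomorphic in $u$. For large $n$ we have $|f_n|<\epsilon$ on
the disc $|t|<1/2$. The meromorphic function $X_n=1/(a_n(\Lambda-x_n))$ equals
$1/(\Lambda\circ\psi_n)$ for small $t>0$. So $M(f_n(t),X_n(t))=0$ for such $t$,
and hence throughout that disc. Therefore $|X_n|<1$ on it. But $\Lambda$ has a
pole at $0$, so for large $n$ it takes the value $x_n$ in the disc. There $X_n$
has a pole, a contradiction.
\end{proof}

\section*{Appendix 3: Proofs of the propositions in Section 5}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
The factors $t-a$, $1/(b-t)$ and $e^{\alpha t}$ have non-negative Taylor
coefficients, and so does $Q$.

The map $t(z)=a+(b-a)/(1+e^{-z})$ solves $(t-a)/(b-t)=e^z$. It sends the strip
$D=\{|\Im z|<\pi/2\}$ onto the disc with diameter $(a,b)$. Its derivative
$(b-a)/(2+2\cosh z)$ has positive real part on $D$. By (F1), both $t(z)$ and
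$$\Psi(z)=mz+\alpha t(z)$$
are injective and typically real on $D$. Also $e^{\Psi(z)}=Q(t(z))$.

On the boundary of $D$ we have $|\Im\Psi|\ge m\pi/2\ge\pi$, and $\Psi(z)-mz$ is
bounded on the closure of $D$. So $\Psi(D)$ meets the strip $|\Im w|<\pi$ in a
non-empty, relatively open and closed set, and therefore contains that strip.
Hence $Q^{-1}(u)=t(\Psi^{-1}(\log u))$ is defined and typically real on
$\Omega$. For $t=Q^{-1}(u)$,
$$\arg u=m\arg(t-a)+m\arg\frac1{b-t}+\alpha\Im t .$$
The three terms have the same sign, so each has modulus less than $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weld}]
We use the classical technique of conformal welding. Extend $\sigma$ to the
slit disc $\Delta=\{s\in\Omega\mid|s|<e^{-R}\}$ by
$\sigma(s)=\exp(\omega(\log s)/m)$. By (F1), $\omega$ is injective, and
$|\Im\omega|<m\pi$ on $\Pi$. So $\sigma$ is injective. It commutes with complex
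conjugation.

The function $\Re\omega$ increases along horizontal lines, and
$\Re\omega(x+iy)=\omega(x)+O(1)$. For small $\rho>0$, the open set
$$O=\{s\in\Delta\mid|\sigma(s)|<\rho\}$$
is therefore contained in $\{|s|<e^{-R-1}\}$. It contains all sufficiently
small $s\in\Omega$, and it contains the segment $(0,s]$ whenever it contains
$s$. In particular $O$ is connected.

Glue $\Omega$ to the disc $D_\rho=\{|w|<\rho\}$ by identifying $s\in O$ with
$\sigma(s)$. The graph of $\sigma|_O$ is closed in $\Omega\times D_\rho$,
because the closure of $O$ in $\Omega$ lies in $\Delta$. So the result is a
Hausdorff Riemann surface. It is the union of two simply connected open sets
with connected intersection, and hence is simply connected. It is not compact,
since the points $1,2,3,\dots$ of $\Omega$ have no limit point in it.

By the uniformization theorem, there is a biholomorphism $\Phi$ from this
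surface onto the unit disc or the plane, with $\Phi(0)=0$ and $\Phi'(0)>0$ in
the coordinate of $D_\rho$. Such a map is determined by its value and
derivative at one point. It therefore commutes with complex conjugation, which
is well defined on the surface.

Let $B$ be the restriction of $\Phi$ to $\Omega$. It is injective and commutes
with conjugation, so it is real exactly on $(0,\infty)$. For small $s>0$ we
have $B(s)=\Phi(\sigma(s))$, with $\Phi$ now read in the coordinate of
$D_\rho$. Thus $B(0+)=0$, and $B'>0$ for small $s>0$. It follows that $B$ is
typically real on $\Omega$. Divide $B$ and $\Phi$ by $B(1)>0$. By (F2),
$f_0=\bar B$ is the required pgf.
\end{proof}

\section*{Bibliography}

\begin{description}
\item[] Anselone, P.M., Korevaar, J. (1964). Translation invariant subspaces of
finite dimension. \emph{Proceedings of the American Mathematical Society}, 15,
747--752.

\item[] B\u{a}ncescu, I. (2018). Some classes of statistical distributions.
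Properties and applications. \emph{An. \c{S}t. Univ. Ovidius Constan\c{t}a},
26(1), 43--68.

\item[] Bunge, J. (1996). Composition semigroups and random stability.
\emph{Annals of Probability}, 24, 1476--1489.

\item[] Ghys, \'E. (2001). Groups acting on the circle.
\emph{L'Enseignement Math\'ematique}, 47, 329--407.

\item[] Lie, S. (1880). Theorie der Transformationsgruppen I.
\emph{Mathematische Annalen}, 16, 441--528.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter
to a family of distributions with application to the exponential and Weibull
families. \emph{Biometrika}, 84, 641--652.

\item[] Satheesh, S., Nair, N.U. (2003). On the stability of geometric
extremes. arXiv:math/0305060.

\item[] Schilling, R.L., Song, R., Vondra\v{c}ek, Z. (2012). \emph{Bernstein
Functions: Theory and Applications}, 2nd ed. Berlin: De Gruyter.

\item[] Shaked, M. (1975). On the distribution of the minimum and of the
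maximum of a random number of i.i.d. random variables. In \emph{Statistical
Distributions in Scientific Work, Vol. I}, 363--380. Dordrecht: Reidel.

\item[] Smithson, M., Shou, Y. (2017). CDF-quantile distributions for modelling
random variables on the unit interval. \emph{British Journal of Mathematical
and Statistical Psychology}, 70, 412--438.

\item[] Thurston, W.P. (1974). A generalization of the Reeb stability theorem.
\emph{Topology}, 13, 347--352.

\item[] Valero, J., Ginebra, J. (2025). On statistical model extensions based
on randomly stopped extremes. \emph{SORT}, 49, 43--72.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf
composition, and the stability of randomly stopped model extensions.
arXiv:2609.30106.
\end{description}

\end{document}
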